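# A Tight Fairness Analysis of Private Teacher Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The Private Aggregation of Teacher Ensembles (PATE) makes an arbitrary learning algorithm private, but the accuracy it loses is shared unequally. This paper asks whether the inequality comes from noisy voting or from privacy itself. It determines, up to constants, the smallest excessive risk that any label-private student can guarantee to every individual, for arbitrary teachers. With $n$ records, $C$ classes, $k$ teachers, and $\epsilon\le1$, the answer is $\min\{1,nC/(k\epsilon)^2\}$, so about $\sqrt{nC}/\epsilon$ teachers are necessary and sufficient. If the features are private too, no ensemble size suffices.

The paper also proves a structural theorem. Viewed through a random half of its sign-randomized inputs, every private mechanism on $n$ bits is close to a post-processing of randomized response with flipping probability of order $1/\log n$. This order is optimal. Finally, a debiased form of soft labels attains the optimal risk without group information or public data.

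## 1 Introduction

Differential privacy (DP) [7] lowers the accuracy of a learned model, often more for some individuals than for others [1]. Tran, Dinh, Beiter, and Fioretto [23] examined this effect in PATE [19], where $k$ teachers are trained on disjoint parts of a private dataset and a student learns from their noisy votes. They linked the disparity to the ensemble size, to large input norms, and to closeness to the decision boundary, and they reduced it with soft labels. They left the tradeoff in $k$ open.

Their bounds are upper bounds for one mechanism. *They do not tell whether a better mechanism could serve every individual as well as the non-private ensemble does.* This paper answers that question over all mechanisms, with no assumption on the teachers. It makes the following contributions:

1. It determines the minimax individual excessive risk under label privacy up to universal constants. It shows that this risk stays bounded away from zero when features are also protected (Theorem 1).
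2. It proves that every mechanism on binary labels behaves like independent label flipping for individuals who depend on an unknown half of the data (Theorem 2). For such individuals, a trusted curator saves at most a logarithmic factor in data at constant accuracy and privacy, for each teacher algorithm (Corollary 1).
3. It exhibits the unavoidable disparity in a noiseless task with linear teachers (Theorem 3).
4. It gives a mitigation that attains the optimal risk (Theorem 4).

## 2 Related Work

**Privacy and fairness.** The closest work is [23] and its extension [24]. Mangold et al. [14] bound the effect of privacy on fairness through the distance between private and non-private parameters. Feldman [8] and Sanyal et al. [22] prove lower bounds for long-tailed data, where accuracy requires memorization. The lower bounds here have a different source: the teachers are accurate on the harmed group without seeing any of its members.

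**Private ensembles.** Model-agnostic learning and private prediction [2, 6, 13, 17, 27] either pay for the queries they answer or restrict the hypothesis class and control average error. Private multiplicative weights [10] reduces the dependence on the number of queries to a logarithm. The guarantee here holds for every individual and depends on neither the feature space nor a hypothesis class.

**Limits of private release.** Dwork et al. [7] showed that one private release cannot answer all later queries, and Theorem 1(b) is in that spirit. McGregor et al. [15] and Haitner et al. [9] proved a $\sqrt n$ error barrier for two-party inner products. It concerns nearly uncorrelated vectors, whereas Theorem 1(a) needs a barrier near exact agreement. Kairouz et al. [12] showed that a private mechanism on one bit is a post-processing of randomized response. Theorem 2 treats a constant fraction of $n$ bits jointly.

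**Borrowed tools.** Lemma 1 averages over the number of revealed coordinates, as in the pinning arguments of [16, 20]. Trading erasures against noise, as in the proof of Theorem 2, has a precedent in Samorodnitsky's entropy inequality [21]. The mitigation combines known randomizers [25, 26], unbiased noise correction [18], and Hoeffding's decomposition [11]. Related debiasing appears in locally private U-statistics [3] and label-private convex optimization [5].

## 3 Preliminaries: Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-*DP* if
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
for every event $E$ and all $D,D'$ that differ by replacing one record. It is $(\epsilon,\delta)$-*label DP* [4] if this holds whenever $D,D'$ differ only in one label.

Write
$$q=\frac1{1+e^\epsilon},\qquad \eta=\sinh^2(\epsilon/2),$$
so that $\eta=\Theta(\epsilon^2)$ for $\epsilon\le1$. Randomized response $\mathrm{RR}_\tau$ flips each entry of a sign vector independently with probability $\tau$. In particular, $\mathrm{RR}_q$ is $(\epsilon,0)$-DP. Products of sign vectors are coordinatewise, and TV denotes total variation distance.

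## 4 Problem Settings and Goals

A private dataset $D$ contains $n$ independent draws from a population $\Pi$ on $\mathcal X\times[C]$, where $\mathcal X$ is finite but arbitrarily large. It is split into $k$ shards $D_1,\dots,D_k$ of size $d=n/k$. A *teacher algorithm* $A$ maps a shard to a function from $\mathcal X$ to the probability simplex $\Delta_C$. A hard vote for class $y$ is the basis vector $e_y$. The ensemble predicts the soft label
$$\alpha(x)=\frac1k\sum_{j=1}^kA(D_j)(x).$$
A public dataset $\bar D$ contains $m\ge0$ further independent draws, without labels.

### Privacy

A *student* is any randomized map from $(D,\bar D)$ to a function $\bar f:\mathcal X\to\Delta_C$ that is DP, or label DP, in $D$. It may depend on $A$, read the raw records, and use unlimited computation. This includes every variant of PATE.

### Fairness

Following [23], fairness is measured through *excessive risk*. The baseline here is the non-private ensemble itself, rather than a student distilled from it. For an individual $(x,y)$, the excessive square loss and the excessive classification error are
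$$R(x,y)=\mathbb E\|\bar f(x)-e_y\|^2-\mathbb E\|\alpha(x)-e_y\|^2,\qquad R^{01}(x,y)=\mathbb E\,\alpha(x)_y-\mathbb E\,\bar f(x)_y .$$
The expectations cover the data and the mechanism.

A *group* is a mixture component of $\Pi$, and its excessive risk is the average over its members. A bound for all individuals therefore applies to all groups. The goal is to determine
$$R^\star=\sup_{\mathcal X,A}\ \inf_{\text{student}}\ \sup_{\Pi}\ \max_{(x,y)\in\operatorname{supp}\Pi}R(x,y).$$

## 5 Fairness Analysis: Roadmap

The answer is governed by the single quantity
$$\Gamma=\frac{nC}{k^2\eta}.$$
Section 6 studies the two algorithmic choices, the ensemble size and the aggregation mechanism. Section 7 describes who is harmed when $\Gamma$ is large. Section 8 gives the mitigation for small $\Gamma$. Appendix A contains the privacy analysis and Appendix B the remaining proofs.

## 6 Algorithm's Parameters

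### 6.1 The impact of the ensemble size $k$

**Theorem 1.** *There is a universal constant $c_0>0$ such that the following holds for all $n$, all $k$ dividing $n$, all $C\ge2$, $m\ge0$, and $0\le\delta\le c_0/k$.*

*(a) For $(\epsilon,\delta)$-label DP students with $0<\epsilon\le\log(4n)$,*
$$c_0\min\{1,\Gamma\}\le R^\star\le4\min\{1,\Gamma\}.$$

*(b) For $(\epsilon,\delta)$-DP students with any $\epsilon>0$, $R^\star\ge c_0$.*

Under label privacy with $\epsilon\le1$, the worst individual's excessive risk thus vanishes exactly when $k\gg\sqrt{nC}/\epsilon$. Equivalently, preserving the predictions of teachers that each need $d$ records requires, in the worst case,
$$n\asymp Cd^2/\epsilon^2$$
records in total. By comparison, one individual known in advance needs only $O(1/\epsilon)$ teachers for binary labels. The cost in Theorem 1 comes from serving everyone with one released model.

The lower bound relies on a Fisher information estimate that holds for all private mechanisms, including those that correlate their noise across records.

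### 6.2 The impact of the aggregation mechanism

The analysis in [23] centers on the probability that noise flips a vote. A general mechanism need not flip anything. The next result shows that it nevertheless has an effective flipping probability.

**Theorem 2.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP on $\{\pm1\}^n$ and let $0<\tau\le q/40$. Let $\sigma\in\{\pm1\}^n$ and $I\subseteq[n]$ be independent and uniform. There is a randomized map $\mathcal S$ such that, for every $y\in\{\pm1\}^n$,*
$$\mathrm{TV}\Big(\big(\mathcal M(\sigma y),I,\sigma_I\big),\ \mathcal S(\mathrm{RR}_\tau(y))\Big)\le n\Big(e^{-q^2/(20\tau)}+2\tau\delta\Big).$$

The triple is the view of someone who knows which records concern them and how those labels are encoded. For fixed $\epsilon$ and $\delta=O(1/n)$, a suitable $\tau=\Theta(1/\log n)$ makes the error vanish. Anything this person infers from the release could then be inferred from independently flipped labels.

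The proof removes noise from the coordinates in $I$ one at a time. Each removal makes the other coordinates easier to predict, and the erased coordinates compensate for this on average.

**Proposition 1.** *For fixed $\epsilon>0$, there are $(\epsilon,0)$-DP mechanisms such that, if $\tau\le1/2$ and $\tau\log n\to\infty$, every map $\mathcal S$ has error at least $\frac12\tanh(\epsilon/2)-o(1)$ for some $y$.*

Theorem 2 also gives a statement about each particular teacher algorithm. Take binary labels and $m=0$. Let $F_x(\Pi)$ be the expected weight that a teacher trained on $\Pi$ gives to label $+1$ at $x$.

**Definition 2 (Faithful student).** Suppose each record also has a public cohort index $u\in[L]$. A *mask* $w\in\{0,\pm1\}^L$ selects cohorts and their label conventions. Let $\Pi_w$ be the law of $(x,w_uy)$ given $w_u\ne0$. A student with predictions $\bar f(x,w)\in[0,1]$ is *$\beta$-faithful* if
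$$|\mathbb E\bar f(x,w)-F_x(\Pi_w)|\le\beta$$
for every population $\Pi$, every $x$, and every mask selecting at least a quarter of the population.

**Corollary 1 (Theorem 2).** *Fix any teacher algorithm. Let $0<\beta<1/2$, $L\ge4n^2/\beta$, and $\delta\le\beta/n$. If some $(\epsilon,\delta)$-label DP student on $n$ records is $\beta$-faithful, then some student that sees labels only through $\mathrm{RR}_q$ is $6\beta$-faithful on $O_\epsilon(n\log(n/\beta)/\beta^2)$ records.*

## 7 Data Properties

The disparity already occurs in a simple task. Features are documents, meaning subsets of a vocabulary. A document is positive exactly when it contains a word from an unknown set of keywords. The *keyword learner* collects the words that occur as positive one-word documents in its shard, and votes positive on any document containing one of them.

**Theorem 3.** *There is a universal constant $c_1>0$ with the following property. Let $C=2$, $k\le c_1n$, and $\delta\le c_1/k$. Let the teachers be keyword learners on a sufficiently large vocabulary. Suppose that either*

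*(a) the student is $(\epsilon,\delta)$-label DP and $k^2\le c_1n/\eta$, or*

*(b) the student is $(\epsilon,\delta)$-DP.*

*Then there are a population labeled by a keyword set and a group $G$ of mass $1/(100(n+m))$ such that the ensemble has expected error at most $0.1$ both on $G$ and off $G$, while the student has expected error at least $0.4$ on $G$.*

A student whose excessive error off $G$ is at most $0.1$ therefore has an excessive error gap of at least $0.2$. The condition on $\delta$ is sharp up to a constant, since publishing one random teacher is $(0,1/k)$-DP and has $R^{01}=0$.

### 7.1 The impact of input norms and distance to the decision boundary

Each keyword learner is a linear threshold function. In the construction, the majority has documents of at most one word. The harmed individual is drawn from a distribution of long documents whose label turns on a small fraction of their words. Such documents have large norm and lie close to the boundary, which are the two properties identified in [23]. Here they cause harm under every mechanism.

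### 7.2 The impact of the public data

The value of $m$ does not affect the rate in Theorem 1. In Theorem 3, additional public data shrinks the harmed group but does not reduce the harm to its members.

## 8 Mitigation Solution

Adding noise to votes spends privacy on each query. The mitigation instead randomizes each training label once, and corrects for the noise inside the teacher algorithm.

Appendix A gives an $(\epsilon,0)$-DP randomizer that turns a label $y_i$ into a vector $Z_i\in\mathbb R^C$ with mean $e_{y_i}$. Let $S=(i_1,\dots,i_d)$ be a uniform tuple of distinct indices. Define the *complete ensemble* by $U(x)=\mathbb E_S\,A(D_S)(x)$.

**Definition 3 (Debiased soft label).**
$$\tilde\alpha(x)=\mathbb E_S\sum_{c\in[C]^d}\Big(\prod_{j=1}^dZ_{i_j,c_j}\Big)\,A\big((x_{i_j},c_j)_{j\le d}\big)(x).$$
The student $\bar f(x)$ is the Euclidean projection of $\tilde\alpha(x)$ onto $\Delta_C$.

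**Theorem 4.** *This student is $(\epsilon,0)$-label DP. For every $A$, every fixed dataset, and every $x$,*
$$\mathbb E\,\tilde\alpha(x)=U(x),\qquad\mathbb E\|\tilde\alpha(x)-U(x)\|^2\le e^{2\Gamma}-1 .$$
*Consequently, for every population and every individual,*
$$R(x,y)\le e^{2\Gamma}-1,\qquad|R^{01}(x,y)|\le\sqrt{e^{2\Gamma}-1}.$$

For $\Gamma\le1$, the excessive errors of any two groups therefore differ by $O(\sqrt\Gamma)$. The student needs no group attributes, public data, or trusted curator.

## 9 Discussion

The results are information-theoretic. Evaluating $\tilde\alpha$ for a general teacher takes time exponential in $d$, and the constants in the lower bounds have not been optimized.

Theorem 1 is a worst case over teachers, so particular teachers can need far smaller ensembles. Its lower bound uses individuals too rare to appear in the data, and says nothing about well-represented groups. Corollary 1 applies to each teacher algorithm, but it requires binary labels and a student that serves all masks.

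## 10 Conclusions

For arbitrary teachers, the disparate impact of private ensembles is unavoidable when whole records are protected. When only labels are protected, it can be removed, at a quadratic and optimal cost in data. Debiased local randomization attains this cost, and no aggregation mechanism improves on it by more than a constant factor in the worst case.

## A Privacy Analysis

This section gives an $(\epsilon,0)$-DP randomizer $y\mapsto Z$ with $\mathbb EZ=e_y$ such that, for vectors $g_1,\dots,g_C$ in any Hilbert space,
$$\mathbb E\Big\|\sum_c(Z-e_y)_c\,g_c\Big\|^2\le\frac{2C}\eta\max_c\|g_c\|^2. \tag{1}$$

**Case $\eta\le C$** (unary encoding [25]). Draw independent bits $b_c\in\{0,1\}$, with mean $1/2$ for $c=y$ and mean $q$ otherwise. Set $Z_c=(b_c-q)/(1/2-q)$. Changing $y$ affects two bits, and the likelihood ratio is at most $(1-q)/q=e^\epsilon$. The coordinates of $Z$ are independent, with variance $1+1/\eta$ for $c=y$ and $1/\eta$ otherwise. These variances sum to at most $2C/\eta$, which gives (1).

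**Case $\eta>C$.** Let $\omega=C/(e^\epsilon-1)\le C/(4\eta)<1/4$. Report $\tilde y=y$ with probability $1/(1+\omega)$, and a uniform label otherwise. The likelihood ratio is at most $1+C/\omega=e^\epsilon$. Set $Z=(1+\omega)e_{\tilde y}-\omega\mathbf 1/C$. The left side of (1) is at most
$$(1+\omega)^2\,\mathbb E\|g_{\tilde y}-g_y\|^2\le5\omega\max_c\|g_c\|^2,$$
which gives (1).

The student of Section 8 randomizes the labels independently and depends on them only through the $Z_i$. It is therefore $(\epsilon,0)$-label DP.

## B Missing Proofs

### B.1 Two lemmas

Let $B\in\{\pm1\}^n$ be random and let $O$ be side information, with all probabilities $\Pr[B=b\mid O]$ bounded away from zero. For $i\notin T$, define
$$\psi_i^T=\frac1{2\Pr[B_i\mid O,B_T]}-1,$$
where the probability is evaluated at the realized value of $B_i$. Then $\mathbb E[\psi_i^T\mid O,B_T]=0$.

**Lemma 1.** *Independently of $(B,O)$, draw $p$ uniformly from $[0,1/2]$ and put each index in $I$ independently with probability $p$. If $\mathbb E(\psi_i^T)^2\le V$ for all $i,T$, then*
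$$\mathbb E\Big(\sum_{i\in I}\psi_i^{I\setminus i}\Big)^2\le nV/2.$$

*Proof.* Fix distinct $i,j\notin T$ and condition on $(O,B_T)$. Let $Q$ be the law of $(B_i,B_j)$, with marginals $Q_i,Q_j$, and put $\chi=Q/(Q_iQ_j)$. Let $\langle\cdot\rangle$ be the uniform average over $\{\pm1\}^2$. Direct summation gives
$$\mathbb E\,\psi_i^{T+j}\psi_j^{T+i}=\langle1/\chi\rangle-1,\qquad\mathbb E\,\psi_i^T\psi_j^T=\langle\chi\rangle-1,$$
$$\mathbb E(\psi_i^{T+j})^2=\Big\langle\frac{Q_j}{Q_i\chi}\Big\rangle-1,\qquad\mathbb E(\psi_i^T)^2=\Big\langle\frac{Q_j}{Q_i}\Big\rangle-1=\Big\langle\frac{Q_j\chi}{Q_i}\Big\rangle-1 .$$
The two expectations in the first line sum to $\langle(\chi-1)^2/\chi\rangle$. By the second line,
$$\iota_{ij}:=\mathbb E(\psi_i^{T+j})^2-\mathbb E(\psi_i^T)^2=\Big\langle\frac{Q_j}{Q_i}\,\frac{(\chi-1)^2}\chi\Big\rangle .$$
Since $Q_j/Q_i+Q_i/Q_j\ge2$,
$$\mathbb E\,\psi_i^{T+j}\psi_j^{T+i}+\mathbb E\,\psi_i^T\psi_j^T\le(\iota_{ij}+\iota_{ji})/2. \tag{2}$$

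Now remove the conditioning and fix $p$. Write $\psi_i=\psi_i^{I\setminus i}$ and $v(p)=\sum_i\mathbb E\psi_i^2$. With $T=I\setminus\{i,j\}$, let $X$ and $Y$ be the sums over ordered pairs $i\ne j$ of the two expectations on the left of (2). Differentiating the product law of $I$ gives $v'(p)=\sum_{i\ne j}\mathbb E\iota_{ij}$, so $X+Y\le v'$. Also,
$$0\le\mathbb E\Big(\sum_{i\notin I}\psi_i\Big)^2=(1-p)v+(1-p)^2Y .$$
Hence, for $p\le1/2$,
$$\mathbb E\Big(\sum_{i\in I}\psi_i\Big)^2=pv+p^2X\le\frac p{1-p}\,v+p^2v'\le(p^2v)' .$$
Averaging over $p$ gives $v(1/2)/2\le nV/2$. ∎

**Lemma 2.** *Let the pairs $(c_i,z_i)$ be uniform in $[K]\times\{\pm1\}$, the vectors $\sigma_i$ uniform in $\{\pm1\}^K$, and the signs $\xi_i$ equal to $-1$ with probability $t\in(0,1/4]$, all independently. Put $B_i=\sigma_i(c_i)z_i\xi_i$. Let $O$ consist of all the $\sigma_i$ and the output of an $(\epsilon,\delta)$-DP mechanism run on the pairs. Then*
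$$\mathbb E(\psi_i^T)^2\le2\eta/K+\delta/t .$$

*Proof.* If $\pi=\Pr[B_i=1\mid O,B_T]$, the conditional second moment is $1/(4\pi(1-\pi))-1$, which is convex in $\pi$. Further conditioning can only increase its expectation. So condition on all variables with index other than $i$, and drop the index $i$.

Let $P_{c,z}$ be the density of the output under the pair $(c,z)$, relative to the average of the $2K$ output laws. Integrals below are against this average law. With $\rho=1-2t$, twice the posterior probability of $B=1$ is
$$H(\sigma)=2t+\frac\rho K\sum_cP_{c,\sigma(c)}=1+\frac\rho{2K}\sum_c\sigma(c)(P_{c,+}-P_{c,-}).$$
Since $H(-\sigma)=2-H(\sigma)$, the quantity to bound is $\int(\mathbb E_\sigma[1/H]-1)$.

Let $H_{c,z}$ be $H$ with $\sigma(c)$ set to $z$, and let $g_{c,z}=(P_{c,z}-P_{c,-z})_+$. Expanding $H-1$ and averaging its $c$-th term over $\sigma(c)$ gives
$$\mathbb E_\sigma\frac1H-1=-\mathbb E_\sigma\frac{H-1}H=\sum_{c,z}\mathbb E_\sigma\frac{\rho^2g_{c,z}^2}{4K^2H_{c,z}H_{c,-z}}. \tag{3}$$

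For fixed $\sigma$, the function $H_{c,-z}$ is a mixture of the $2K$ densities. By privacy,
$$\zeta_{c,z}=(P_{c,z}-e^\epsilon P_{c,-z})_++(P_{c,z}-e^\epsilon H_{c,-z})_+$$
has integral at most $2\delta$. Moreover,
$$g_{c,z}\le(1-e^{-\epsilon})\min\{P_{c,z},e^\epsilon H_{c,-z}\}+\zeta_{c,z}.$$
For nonnegative numbers, $g\le b+\zeta$ implies $g^2\le b^2+2g\zeta$. Since $(1-e^{-\epsilon})^2e^\epsilon=4\eta$, this gives
$$g_{c,z}^2\le4\eta P_{c,z}H_{c,-z}+2g_{c,z}\zeta_{c,z}.$$

In (3), the first term contributes
$$\frac{\eta\rho^2}{K^2}\sum_{c,z}\mathbb E_\sigma\frac{P_{c,z}}{H_{c,z}}=\frac{2\eta\rho}K\,\mathbb E_\sigma\frac{H-2t}H\le\frac{2\eta}K .$$
For the second term, use $H_{c,z}\ge\rho g_{c,z}/K$ and $H_{c,-z}\ge2t$. It contributes at most $\sum_{c,z}\mathbb E_\sigma\zeta_{c,z}/(4Kt)$, whose integral is at most $\delta/t$. ∎

### B.2 The hard instance

The parameters are integers $K,L$, a noise level $t\in[0,1/4]$, and $\lambda\in(0,1]$. The vocabulary is $[L]\times[K]$, and elements of $[L]$ are called *cells*.

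For each cell $u$, draw $c_u,z_u,\sigma_u,\xi_u,B_u$ as in Lemma 2. Draw $p$ uniformly from $[0,1/2]$, and put each cell in $J$ independently with probability $p$. The keywords and the test document are
$$W=\{(u,c_u):z_u=1\},\qquad x=\{(u,c):u\in J,\ B_u\sigma_u(c)=-1\}.$$
Cell $u$ contributes a keyword to $x$ exactly when $u\in J$, $z_u=1$, and $\xi_u=-1$. Given $p$, these events are independent across cells and have probability $pt/2$.

A record from the population $\Pi_0$ draws a uniform cell $u$. With probability $1-\lambda$ it is *blank*, meaning an empty document with a negative label. Otherwise it is encoded in one of two ways:

- **Encoding I:** the feature is $u$ and the label is $(c_u,z_u)$. The feature space consists of cells and documents. Two fixed labels serve as "positive" and "negative".
- **Encoding II:** the feature is the document $\{(u,c_u)\}$ and the label is $z_u$.

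A teacher votes positive on a document if its shard has a record encoding $(u,c,+1)$ with $(u,c)$ in that document. It votes negative in all other cases. In Encoding II this is the keyword learner.

Under label DP, use Encoding I, or Encoding II with $K=1$. Under full DP, use Encoding II with any $K$. In each case the student is private with respect to changing one pair $(c_u,z_u)$ in one record.

Let $\mathbb E_t$ denote expectation over the instance, the data, and the student, conditioned on the $n+m$ sampled cells being distinct. This event is independent of the instance and fails with probability at most $(n+m)^2/L$. The conditioning therefore changes bounded expectations by $o(1)$ as $L\to\infty$, uniformly over students and over $t$.

**Lemma 3.** *Let $\phi\in[0,1]$ be a function of $\bar f(x)$. Put $a=dt$ and $\Gamma_K=nK/(k^2\eta)$. Then*
$$|\mathbb E_t\phi-\mathbb E_0\phi|\le\Big(\frac{4a}{\sqrt{\Gamma_K}}+8\sqrt{k\delta a}\Big)\max_{t'\le t}\sqrt{\mathbb E_{t'}\phi^2}.$$

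*Proof.* Condition on the sampled cells, the blank pattern, and the public features. Index the at most $n$ non-blank private records by $i$, and let $I$ be the set of those whose cells lie in $J$. Let $O$ consist of $\bar f$ and their vectors $\sigma_i$. The law of $(p,I,O)$ does not depend on $t$.

For every other cell, $z_u$ is unseen, so $B_u$ is an independent uniform sign for every $t$. Thus $t$ affects the law of $(\bar f,x)$ only through the conditional law of $B_I$. With $\rho=1-2t$, this law is
$$Q(b)=\mathbb E\Big[\prod_{i\in I}\tfrac12\big(1+\rho\,b_i\sigma_i(c_i)z_i\big)\,\Big|\,O\Big].$$
Differentiation gives $\rho\,\partial_\rho Q(b)=\sum_{i\in I}\big(Q(b)-\tfrac12Q(b_{I\setminus i})\big)$, where $Q(b_{I\setminus i})$ is the marginal. Hence, for $t>0$,
$$\partial_t\log Q(B_I)=\frac2\rho\sum_{i\in I}\psi_i^{I\setminus i}.$$
By Lemmas 1 and 2 and $\rho\ge1/2$, this score has second moment at most $16n(\eta/K+\delta/t)$. Cauchy–Schwarz gives
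$$|\partial_t\mathbb E_t\phi|\le4\sqrt n\Big(\sqrt{\eta/K}+\sqrt{\delta/t}\Big)\sqrt{\mathbb E_t\phi^2}.$$
The function $\mathbb E_t\phi$ is a polynomial in $t$. Integrate from $0$ and substitute $t=ak/n$. ∎

### B.3 Proof of Theorem 1

The square loss lies in $[0,2]$. By Theorem 4, label privacy therefore allows $R^\star\le\min\{2,e^{2\Gamma}-1\}\le4\min\{1,\Gamma\}$.

For the lower bounds, take $\lambda=1$ and put $\gamma=\min\{1,\sqrt{\Gamma_K}\}$.

- In (a), use Encoding I with $K=\lfloor C/2\rfloor$. Then $\Gamma_K\ge\Gamma/3$. Also $\eta\le e^\epsilon/4\le n$, so $\gamma\ge1/k$.
- In (b), use Encoding II with $K$ large enough that $\gamma=1$.

Set $c_*=10^{-6}$, $a=c_*\gamma$, $t=a/d$, and $r=(a/100)^2$, and assume $\delta\le c_*/k$. Suppose that some student has $R(x,y)\le r$ for every $\Pi$ and every $(x,y)$ in its support. Since $R$ is continuous in $\Pi$, the bound also holds outside the support.

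Let $F$ be the fraction of teachers voting positive on $x$, and let $\phi=(1+\bar f(x)_+-\bar f(x)_-)/2$, where the subscripts denote the positive and negative labels. The ensemble's losses against the negative and positive labels are $2F^2$ and $2(1-F)^2$. Projecting onto the direction $e_+-e_-$ shows that the student's losses are at least $2\phi^2$ and $2(1-\phi)^2$. For large $L$ and all $t'\le t$, it follows that
$$\mathbb E_{t'}\phi^2\le\mathbb E_{t'}F^2+r,\qquad\mathbb E_{t'}(1-\phi)^2\le\mathbb E_{t'}(1-F)^2+r. \tag{4}$$

Given $p$, the count $kF$ is binomial with success probability $1-(1-pt'/2)^d\le a/4$. Therefore
$$\mathbb E_{t'}\phi^2\le a^2/16+a/(4k)+r\le2c_*\gamma^2 .$$
Lemma 3 now gives
$$\mathbb E_t\phi-\mathbb E_0\phi\le12c_*\sqrt{2c_*}\,\gamma<a/50 .$$

On the other hand, $F=0$ at noise level $0$, so $\mathbb E_0\phi\le\sqrt r=a/100$. At level $t$,
$$\mathbb E_tF\ge\mathbb E[1-e^{-pa/2}]\ge a/10 .$$
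The second inequality in (4) implies $1-2\mathbb E_t\phi\le1-\mathbb E_tF+r$. Hence
$$\mathbb E_t\phi-\mathbb E_0\phi\ge a/20-r/2-a/100>a/30,$$
a contradiction. Thus $R^\star\ge r=10^{-16}\gamma^2$, which proves both lower bounds. ∎

### B.4 Proof of Theorem 2

Put $\kappa=q/2\le1/4$, $\theta=\tau/\kappa\le1/20$, and $\Lambda=1/(5\theta)$.

**Step 1: an approximate inverse of noise.** Define $h(a)=(a-\tau)/(1-2\tau)$ on $[\kappa,1-\kappa]$, and extend it linearly to $h(0)=0$ and $h(1)=1$. All slopes of $h$ lie in $[1-\theta,1+\theta]$. Flipping a bit of parameter $h(a)$ with probability $\tau$ gives parameter $\tau+(1-2\tau)h(a)$, and
$$|\tau+(1-2\tau)h(a)-a|=\theta\,\mathrm{dist}(a,[\kappa,1-\kappa])\le\theta\,\Phi(a), \tag{5}$$
where
$$\Phi(a)=\frac1\Lambda\Big[\log\big(1+e^{\Lambda(\kappa-a)}\big)+\log\big(1+e^{\Lambda(a-1+\kappa)}\big)\Big].$$
On $\mathbb R$, the function $\Phi$ is convex and $1$-Lipschitz, and $\log\Phi''$ is $\Lambda$-Lipschitz. On $[q,1-q]$ it is at most $e^{-\Lambda\kappa}$.

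**Step 2: the potential.** For a joint law $\mu$ of a variable $O$ and some signs $Y_i$, define
$$\Psi_i(\mu)=\mathbb E_\mu\,\Phi\big(\mu(Y_i=1\mid\text{all other variables})\big).$$
Let $\mu_0$ be the law of $(\mathcal M(Y),Y)$ for uniform $Y$. Given the other coordinates, let $P_\pm$ be the output densities for $Y_i=\pm1$, and let $\pi=P_+/(P_++P_-)$. Privacy gives
$$\mathbb E(q-\pi)_+=\frac q2\int(P_--e^\epsilon P_+)_+\le\frac{q\delta}2,$$
and the same bound for $\mathbb E(\pi-1+q)_+$. Therefore
$$\Psi_i(\mu_0)\le e^{-\Lambda\kappa}+q\delta. \tag{6}$$

**Step 3: erasing and sharpening.** Fix a coordinate $j$. Let $\mu^-$ be $\mu$ with $Y_j$ deleted. Let $\mu^+$ keep the law of the other variables and replace $a=\mu(Y_j=1\mid\text{all others})$ by $h(a)$. The key claim is that, for $i\ne j$,
$$\tfrac12\Psi_i(\mu^+)+\tfrac12\Psi_i(\mu^-)\le\Psi_i(\mu). \tag{7}$$

To prove it, condition on all variables except $Y_i,Y_j$. Write $\pi=\Pr[Y_i=1]$, $a_\pm=\Pr[Y_j=1\mid Y_i=\pm1]$, and $\bar a=\pi a_++(1-\pi)a_-$. If $\pi\in\{0,1\}$ or $a_+=a_-$, the three conditional potentials agree.

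Otherwise, observing $Y_j$ moves $\pi$ by
$$s_+=\frac{\pi(1-\pi)(a_+-a_-)}{\bar a}\qquad\text{or}\qquad s_-=-\frac{\pi(1-\pi)(a_+-a_-)}{1-\bar a},$$
with probabilities $\bar a$ and $1-\bar a$. The conditional contribution to $\Psi_i(\mu)-\Psi_i(\mu^-)$ is $\bar a\,\mathcal D(s_+)+(1-\bar a)\mathcal D(s_-)$, where
$$\mathcal D(s)=\Phi(\pi+s)-\Phi(\pi)-s\Phi'(\pi)=s^2\int_0^1(1-v)\,\Phi''(\pi+vs)\,dv .$$

Passing to $\mu^+$ leaves $\pi$ unchanged. It multiplies each of $a_+-a_-$, $\bar a$, and $1-\bar a$ by a factor in $[1-\theta,1+\theta]$. Each step $s_\pm$ is therefore multiplied by a positive factor of at most $r=(1+\theta)/(1-\theta)$.

The function $\mathcal D$ increases away from $0$, and $\mathcal D(rs)\le r^2e^{\Lambda(r-1)}\mathcal D(s)$ for $|s|\le1$. So the contribution grows by a factor of at most
$$(1+\theta)r^2e^{\Lambda(r-1)}\le\tfrac{21}{20}\big(\tfrac{21}{19}\big)^2e^{8/19}<2 .$$
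Thus $\Psi_i(\mu^+)-\Psi_i(\mu^-)\le2\big(\Psi_i(\mu)-\Psi_i(\mu^-)\big)$, which is (7).

**Step 4: the hybrid argument.** For $j=1,\dots,n$, act on coordinate $j$. Set $\mu_j=\mu_{j-1}^+$ if $j\in I$, and $\mu_j=\mu_{j-1}^-$ otherwise. The law $\mu_{j-1}$ depends only on $I\cap[j-1]$, so iterating (7) gives
$$\mathbb E_I\Psi_j(\mu_{j-1})\le\Psi_j(\mu_0).$$

For fixed $I$, obtain $\nu_j$ from $\mu_j$ by deleting the coordinates outside $I$ and applying $\mathrm{RR}_\tau$ to those in $I\cap[j]$. If $j\notin I$, then $\nu_j=\nu_{j-1}$. If $j\in I$, then (5) and data processing give $\mathrm{TV}(\nu_{j-1},\nu_j)\le\theta\,\Psi_j(\mu_{j-1})$. Summing and using (6),
$$\mathbb E_I\mathrm{TV}(\nu_0,\nu_n)\le n\theta(e^{-\Lambda\kappa}+q\delta)\le n\big(e^{-q^2/(20\tau)}+2\tau\delta\big).$$

**Step 5: the simulator.** On input $\tilde y$, the map $\mathcal S$ draws $I$, draws $(O,Z)$ from the corresponding $\mu_n$, and outputs $(O,I,\tilde y_IZ)$.

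Fix $y$, and multiply the last component of both triples in the theorem by $y_I$. This preserves total variation. Given $I$, the real triple now has law $\nu_0$, because $\sigma y$ is uniform. The simulated triple has law $\nu_n$. ∎

### B.5 Proof of Proposition 1

Form $\lfloor n/b\rfloor$ disjoint blocks of size $b=\lfloor\frac12\log_2n\rfloor$, and release the product of each block through $\mathrm{RR}_q$. This is $(\epsilon,0)$-DP.

With probability $1-o(1)$, some block lies inside $I$. Let $T$ be the first such block, and let $g$ be its released sign times $\prod_{i\in T}\sigma_i$. If there is none, set $g=0$. Then
$$\mathbb E\Big[g\prod_{i\in T}y_i\Big]=\tanh(\epsilon/2)-o(1).$$
For uniform $y$, any block and guess computed from $\mathrm{RR}_\tau(y)$ have correlation at most $(1-2\tau)^b=o(1)$. The average total variation distance is at least half the difference. ∎

### B.6 Proof of Corollary 1

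Take $\tau=q^2/(20\log(2n/\beta))$. Then $\tau\le q/40$, and the error in Theorem 2 is at most $\beta$. Fix $x$.

**Step 1: removing the curator.** Let $\Pi'$ be any population on $\mathcal X\times\{\pm1\}$. Draw uniform $\sigma\in\{\pm1\}^L$ and $J\subseteq[L]$, and put $w=\sigma\mathbf 1_J$. Form $\Pi$ by giving each draw from $\Pi'$ a uniform cohort $u$ and multiplying its label by $\sigma_u$. Then $\Pi_w=\Pi'$ whenever $J\neq\emptyset$.

By Chebyshev's inequality, $\Pr[|J|<L/4]\le4/L\le\beta$. The $n$ sampled cohorts are distinct except with probability at most $\beta$.

Given the features and distinct cohorts, Theorem 2 simulates $\bar f$ jointly with the entries of $w$ on those cohorts. The other entries of $w$ are independent and can be drawn directly. Let $g\in[0,1]$ be the expected simulated value of $\bar f(x,w)$, as a function of $n$ features and their $\mathrm{RR}_\tau$ labels. Faithfulness and the three errors above give
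$$|\mathbb Eg-F_x(\Pi')|\le4\beta\qquad\text{for every }\Pi'.$$

**Step 2: changing the noise level.** Take $N=k'n$ records, where $k'=\lceil1/(\eta\tau\beta^2)\rceil$. Let $Z=\mathrm{RR}_q(y)/(1-2q)$. Its coordinates are independent, with means $y_i$ and variance $1/\eta$.

For a tuple $S$ of $n$ distinct records, let $g_S$ be the multilinear extension of $g$ in the labels of $S$. Put $\rho=1-2\tau$ and $G_S(y)=g_S(\rho y)$, which is the mean of $g$ under $\mathrm{RR}_\tau$. Parseval's identity for the product law with means $\rho y_i$, together with $\tau\le1-\rho^2$, gives
$$\sum_T\tau^{|T|}(\partial_TG_S(y))^2\le\sum_T(1-\rho^2)^{|T|}\big((\partial_Tg_S)(\rho y)\big)^2\le1 .$$

Let $G=\mathbb E_SG_S$ for uniform $S$. The derivative $\partial_TG_S$ vanishes unless $T\subseteq S$, an event of probability at most $(k')^{-|T|}$. Orthogonality and Cauchy–Schwarz give
$$\mathbb E(G(Z)-G(y))^2=\sum_{T\ne\emptyset}\eta^{-|T|}(\partial_TG(y))^2\le\mathbb E_S\sum_{T\ne\emptyset}(\eta k')^{-|T|}(\partial_TG_S(y))^2\le\beta^2 .$$
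So $G(Z)$, clipped to $[0,1]$, has mean within $5\beta$ of $F_x(\Pi')$.

**Step 3: restoring masks.** Collect $\lceil8N+32\log(1/\beta)\rceil$ records and randomize each label once. To predict at $(x,w)$, apply Step 2 to the first $N$ records selected by $w$, multiplying their reports by $w_u$. If the mask selects at least a quarter of the population, a Chernoff bound shows that enough records exist with probability at least $1-\beta$. If they do not, predict $0$. The total bias is at most $6\beta$. ∎

### B.7 Proof of Theorem 3

Use Encoding II with $\lambda=1/10$, $a=10^4$, and $t=a/d$. Take $K=1$ in case (a), and $K$ sufficiently large in case (b). For small enough $c_1$, we have $t\le1/4$, and Lemma 3 with $\phi=\bar f(x)_+$ gives
$$|\mathbb E_t\phi-\mathbb E_0\phi|\le0.02 .$$

Choose the noise level uniformly from $\{0,t\}$, and let $y$ be the label that $W$ assigns to $x$. At level $0$ it is negative. At level $t$ it is positive except with probability at most $\mathbb Ee^{-Lpt/2}\le4/(Lt)$. For large $L$, the student's average error on $(x,y)$ is therefore at least $0.48$, even without conditioning on distinct cells.

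A teacher makes no false positives. At level $t$ it votes negative with probability at most
$$\mathbb Ee^{-\lambda pa/2}\le4/(\lambda a)=0.004 .$$
For large $L$, the ensemble's average error is thus at most $0.003$.

Some fixed instance $(\Pi_0,x,y)$ consequently satisfies
$$\text{student error}-10\cdot\text{ensemble error}\ge0.45 .$$
On this instance, the student's error is at least $0.45$ and the ensemble's is at most $0.055$.

Mix $(x,y)$ into $\Pi_0$ as a group $G$ of mass $1/(100(n+m))$. All labels still agree with $W$. The law of $(D,\bar D)$ changes by at most $0.01$ in total variation, which gives both bounds on $G$. Off $G$, nine tenths of the population is blank, and the teachers always classify blank documents correctly. ∎

### B.8 Proof of Theorem 4

Privacy is shown in Appendix A. Fix $D$ and $x$, and write $Z_i=e_{y_i}+\xi_i$. Expanding the product in Definition 3 gives
$$\tilde\alpha(x)-U(x)=\sum_{1\le|T|\le d}\Pr[T\subseteq S]\,H_T,\qquad H_T=\sum_{c\in[C]^T}\Big(\prod_{i\in T}\xi_{i,c_i}\Big)G_T(c).$$
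Here $G_T(c)\in\Delta_C$ is the average teacher output over tuples containing $T$, with the labels on $T$ replaced by $c$.

The $\xi_i$ are independent and centered, so the $H_T$ are centered and pairwise orthogonal. Apply (1) to one index of $T$, treating the sums over the remaining indices as vectors in $L^2$. Induction on $|T|$ gives $\mathbb E\|H_T\|^2\le(2C/\eta)^{|T|}$. Since $\Pr[T\subseteq S]\le k^{-|T|}$,
$$\mathbb E\|\tilde\alpha(x)-U(x)\|^2\le\Big(1+\frac{2C}{k^2\eta}\Big)^n-1\le e^{2\Gamma}-1 .$$

Now let $D$ be random. The vector $U(x)$ is the average of $\alpha(x)$ over all orderings of $D$. Hence $\mathbb EU(x)=\mathbb E\alpha(x)$, and Jensen's inequality gives
$$\mathbb E\|U(x)-e_y\|^2\le\mathbb E\|\alpha(x)-e_y\|^2 .$$
Projection onto $\Delta_C$ does not increase the distance to $e_y$ or to $U(x)$. By unbiasedness,
$$\mathbb E\|\bar f(x)-e_y\|^2\le\mathbb E\|U(x)-e_y\|^2+e^{2\Gamma}-1,$$
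which bounds $R(x,y)$. Finally,
$$|R^{01}(x,y)|\le\mathbb E\|\bar f(x)-U(x)\|\le\sqrt{e^{2\Gamma}-1}.\qquad∎$$
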